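# End-to-End Control of Linear Plants from Stacked Frames Alone: Exact Stability Conditions and a Network Size Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines when a time-invariant controller that sees finitely many sensor frames, and none of its past inputs, can stabilize a known, sampled, stabilizable and detectable linear plant. A determinant test separates three cases: 1) the parity interlacing property holds, and a linear filter suffices, as is classical; 2) it fails, but not at zero frequency, and an explicit Lipschitz convolutional controller gives global exponential stability, although no finite network with standard activations gives even local exponential stability; and 3) it fails at zero frequency, and no continuous controller of this form gives even practical stability. In the first two cases, $O(n^2)$ frames suffice for semiglobal practical stabilization of a plant of order $n$ by a convolutional neural network (CNN). In the second case, once a suitable window, Lipschitz constant and decay bound are fixed, $\Theta(\log\log(R/\epsilon))$ ReLU neurons are necessary and sufficient to bring states of size $R$ to size $\epsilon$. The conditions for exponential stability extend locally to nonlinear plants.

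## I. Introduction

End-to-end controllers compute the control input directly from a stack of recent measurements. Ryu and Choi [1] gave a Lyapunov analysis of a CNN-based controller of this kind for a plant with full state measurement. They proposed two choices of network input: concatenated camera images, and stacked input and output data. They used the second.

The two choices differ in an essential way. Past inputs and outputs together allow the network to act as an observer, whereas frames alone do not. Frame-only policies are nevertheless common [2], and supplying past inputs can harm imitation learning [3]. It is therefore natural to ask which plants can be stabilized from frames alone, and by how large a network.

For linear controllers the answer is classical. A finite filter is stable, and a stable linear controller exists exactly when the plant has the parity interlacing property (PIP) [4], [5]. Even then, its order cannot be bounded in terms of the plant order [6]. Time-varying stable controllers are free of the PIP restriction [7], but they need a clock. Recent work has shown advantages of nonlinear feedback in robust stabilization with internal controller states [8] and in constrained performance [9]. These results do not settle the case of a nonlinear controller with neither a clock nor a recurrent state.

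This letter settles that case for sampled linear plants that are stabilizable and detectable, with any numbers of inputs and outputs. Only the zero-frequency part of the PIP is an obstruction to continuous controllers (Theorem 1). The rest of the PIP prevents exponential stabilization by finite networks (Theorem 2). For practical stabilization with a fixed window, Lipschitz constant and decay bound, it costs a doubly logarithmic number of neurons (Theorem 3). Nonlinear plants are treated locally, and from compact sets of initial states when the buffer starts with padding frames (Corollary 1). The plant is assumed known, and the theorems concern fixed weights.

The controller alternates between waiting and acting, as in [10]. Reading the action times from the signal is motivated by markers in symbolic dynamics [11], and the oscillating nonlinearity recalls Nussbaum gains [12]. The necessity proofs use degree theory [13] and are related to the odd-number limitation of delayed feedback [14]. Counting affine pieces follows [15]. The new element is the construction of a clock from the unstable modes themselves. The controller moves these modes along spirals on which the clock reading is constant, so acting never disturbs the clock.

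## II. Problem Formulation

The following notation is used.

- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute entry.
- $\mathrm{sat}(t)\triangleq\min\{1,\max\{0,t\}\}$.
- $\deg(F,U)$ is the Brouwer degree of $F$ on $U$ at the value $0$.
- A map $F$ is homogeneous if $F(tw)=tF(w)$ for all $t>0$.

Consider
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$ is the sensor frame. The maps $f$ and $h$ are $C^1$ and vanish at the origin. Frames are taken every $T_s>0$ seconds, and $u$ is held between frames. The sampled linearization is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\tag{2}$$
where $A=e^{T_sA_0}$ and $A_0=\partial_xf(0,0)$. Let $P(\lambda)\triangleq C(\lambda I-A)^{-1}B$. The plant is (2) unless (1) is named.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

This assumption holds throughout. A *policy* with $n_0$ frames is a continuous map $\Phi$, used as
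$$u_k=\Phi(X_k),\qquad X_k\triangleq[y_k,y_{k-1},\dots,y_{k-n_0+1}]^\top.\tag{3}$$
The closed loop is written $w_{k+1}=\Psi(w_k)$, with $w_k\triangleq(x_k,y_{k-1},\dots,y_{k-n_0+1})$. Stability refers to $w$, so the initially stored frames are arbitrary. For $R>\epsilon>0$, a policy is *$(R,\epsilon)$-stabilizing* if there is $k_0$ such that $\|w_k\|\le\epsilon$ whenever $k\ge k_0$ and $\|w_0\|\le R$.

For real $\lambda$ with $|\lambda|\ge1$, the plant *passes the test at $\lambda$* if
$$\det\big(I-(A+BKC)/\lambda\big)>0\quad\text{for some }K\in\mathbb R^{m\times p}.\tag{4}$$

**Lemma 1.** *The test fails at $\lambda$ if and only if $\det(I-A/\lambda)<0$ and $P(\lambda)=0$. It never fails at $\lambda\le-1$.*

*Proof.* Let $D(K)$ be the determinant in (4). Suppose $M=\lambda I-A-BKC$ is singular, with $Mv=0$ and $a^\top M=0$ for nonzero $v,a$. Assumption 1 gives $Cv\ne0$ and $B^\top a\ne0$. Adding $B^\top a(Cv)^\top$ to $K$ changes $M$ by a rank-one matrix whose column and row lie outside the column and row spaces of $M$. The rank therefore increases. Repeating this step shows that $D\not\equiv0$.

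The polynomial $D$ is affine in each entry of $K$, so it takes both signs unless it is constant. When $D(0)\neq0$, one has $D(K)=D(0)\det(I-KP(\lambda))$, which is constant exactly when $P(\lambda)=0$. This proves the first claim. For $\lambda<0$,
$$\det(I-A/\lambda)=\big|\det\big(I+\mathrm i\,e^{T_sA_0/2}/\sqrt{|\lambda|}\big)\big|^2\ge0,$$
which proves the second. ∎

Every plant thus belongs to exactly one of the following cases.

- **Case I:** the test is passed at every $\lambda\ge1$. This is the PIP.
- **Case II:** the test is passed at $1$ and fails at some $\lambda>1$.
- **Case III:** the test fails at $1$. Equivalently, the static gain $P(1)$ is zero and $A$ has an odd number of eigenvalues in $(1,\infty)$.

## III. Controller Design

In this section, the test is assumed to be passed at $1$. Set $\ell\triangleq2n$ and $q\triangleq32\ell$.

### A. Linear Convolutional Layers

Write
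$$u_k=K_0y_k+K_1y_{k-1}+v_k.\tag{5}$$
For $k\ge1$, the vector $\bar x_k\triangleq(x_k,x_{k-1})$ obeys $\bar x_{k+1}=\bar A\bar x_k+\bar Bv_k$, where
$$\bar A=\begin{bmatrix}A+BK_0C&BK_1C\\I&0\end{bmatrix},\qquad\bar B=\begin{bmatrix}B\\0\end{bmatrix}.$$
The following lemma is proved in Appendix A.

**Lemma 2.** *The gains can be chosen so that $\bar A$ has no eigenvalue on the unit circle and its unstable part takes the form*
$$z_{k+1}=A_uz_k+B_uv_k,\qquad A_u=\mathrm{diag}(A_1,\dots,A_d),\quad d\le n.$$
*Each $2\times2$ block $A_l$ is either diagonal with entries of the same sign, or a positive multiple of a rotation.*

If $d=0$, take $v=0$. Assume from now on that $d\ge1$.

The system $(\bar A,\bar B)$ with output $y_k$ is stabilizable and detectable, as shown in Appendix A. By detectability, there is a linear function $\hat z_k$ of $y_k,\dots,y_{k-\ell+1}$ such that
$$\hat z_k=z_k\quad\text{if }k\ge\ell\text{ and }v_{k-1}=\dots=v_{k-\ell+1}=0.\tag{6}$$
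By stabilizability, there are matrices $M_0,\dots,M_{\ell-1}$ with
$$\sum_{i=0}^{\ell-1}A_u^{\ell-1-i}B_uM_i=A_u^\ell.\tag{7}$$
After $\ell$ steps, the inputs $M_0\Delta,\dots,M_{\ell-1}\Delta$ have had the same effect as an initial jump of $z$ by $\Delta$.

### B. Phase Features

The controller uses a size $N(z)$, a scalar feature $G(z)$, and a path $H(s,z)$, $s\in[0,1]$, from $z$ to the origin. They are constructed in Appendix B.

**Lemma 3.** *There are continuous maps $N,G,H$, a constant $\Lambda\ge1$ and an integer $T$ with the following properties.*

- **(P1)** *$N$ is positive definite, $N(z)\le N(A_uz)\le\Lambda N(z)$, and $|G|\le N$.*
- **(P2)** *$H(0,z)=z$ and $N(H(s,z))=(1-s)N(z)$.*
- **(P3)** *Let $\zeta_{k+1}=A_uH(s_k,\zeta_k)$ be a nonzero sequence with arbitrary $s_k\in[0,1)$. Any $T$ consecutive times contain $5q$ consecutive times with $G(\zeta_k)\ge N(\zeta_k)/2$, and $5q$ consecutive times with $G(\zeta_k)\le-N(\zeta_k)/2$.*

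*Either one of the following can be arranged in addition.*

*(a) $N$ and $G$ are Lipschitz, all three maps commute with multiplication of $z$ by some $b>1$, and*
$$\|H(s,z)-H(s',z')\|\le L_H\big(\|z-z'\|+|s-s'|\,\|z\|\big).$$

*(b) $T=140qd$.*

Property (P3) is the key point: the feature keeps oscillating however far the state is moved along $H$, unless it reaches the origin.

### C. Control Law Development

Define the following layers, reading any quotient with zero denominator as zero:
$$
\begin{aligned}
\mu_k&=\max_{0\le i<2\ell}N(\hat z_{k-i}),\qquad \underline\mu_k=\min_{0\le j\le2T+2q}\mu_{k-j},\\
g_k&=G(\hat z_k)/\mu_k,\qquad \beta_k=\mathrm{sat}\Big(\frac12+\frac2q\sum_{i=0}^{q-1}g_{k-i}\Big),\\
\tau_k&=\sum_{j=0}^{2T-1}\prod_{i=0}^{j}\beta_{k-i},\qquad r_k=\mathrm{dist}\big(\tau_k,(q+\tfrac12)\mathbb Z\big),\\
a_k&=\mathrm{sat}(3-8r_k)\prod_{i=1}^{q-1}\mathrm{sat}(8r_{k-i}-3),\\
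c_k&=\mathrm{sat}\big(\Lambda^{2T+3q}\underline\mu_k/N(\hat z_k)\big),\qquad s_k=a_kc_k,\\
\Delta_k&=H(s_k,\hat z_k)-\hat z_k,\qquad v_k=\sum_{i=0}^{\ell-1}M_i\Delta_{k-i}.
\end{aligned}\tag{8}
$$
Each layer applies the same operation at every time. The signal $\tau_k$ is a timer that is reset when the pooled feature is low. The gate $a_k$ turns the timer into isolated pulses, and the factor $c_k$ ensures continuity.

Equations (5) and (8) define $u_k=\Phi^*(X_k)$ with
$$n_0=2T+3q.\tag{9}$$

## IV. Stability Analysis

**Proposition 1.** *The map $\Phi^*$ is continuous and $\Phi^*(0)=0$. There is $k_1$ such that $z_k=0$ and $v_k=0$ for all $k\ge k_1$ and all $w_0$. Under Lemma 3(a), $\Phi^*$ is globally Lipschitz and $\Phi^*(bX)=b\Phi^*(X)$.*

*Proof.* Extend the initial frames backward by zeros, which does not affect $u_k$ for $k\ge0$. Call $k$ a *pulse* if $s_k>0$.

*1) Pulses are separated.* At a pulse $r_k<3/8$, so $a_{k+1}=\dots=a_{k+q-1}=0$. Pulses are therefore at least $q$ steps apart for every sequence of frames.

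*2) Pulses act as jumps.* Let $E_0=I$ and $E_{i+1}=A_uE_i-B_uM_i$. Then $E_\ell=0$ by (7). The vector
$$\zeta_k\triangleq z_k+\sum_{i=1}^{\ell-1}E_i\Delta_{k-i}$$
satisfies $\zeta_{k+1}=A_u(\zeta_k+\Delta_k)$.

Call $k\ge\ell$ *clean* if none of the preceding $2\ell-2$ times is a pulse. At a clean time, (6) gives $\hat z_k=z_k=\zeta_k$. Every pulse $k\ge\ell$ is clean by step 1, and $\Delta_k=0$ at other times. Hence
$$\zeta_{k+1}=A_uH(s_k,\zeta_k),\qquad k\ge\ell.\tag{10}$$

*3) The pooled feature is accurate.* Let $k\ge n_0$. If the preceding $4\ell$ times contain no pulse, then $k-2\ell+1,\dots,k$ are clean and $N(\zeta)$ is nondecreasing over them. In that case $g_k=G(\zeta_k)/N(\zeta_k)$.

By step 1, at most $4\ell$ of any $q$ consecutive times are exceptions. Both quantities lie in $[-1,1]$. Their averages over $q$ consecutive times thus differ by at most $8\ell/q=1/4$.

*4) A pulse of full strength occurs.* Suppose $\zeta_{n_0+2T}\ne0$. By (10) and (P2), $\zeta_k\ne0$ and $s_k<1$ for $\ell\le k<n_0+2T$. By (P3) and step 3, $\beta$ vanishes at some time in $[n_0,n_0+T)$. Similarly, there is an interval $[t,t+5q)\subset[n_0+T,n_0+2T)$ with $\beta_k=1$ for $t+q\le k<t+5q$. The identity
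$$\tau_k=\beta_k\Big(1+\tau_{k-1}-\prod_{i=1}^{2T}\beta_{k-i}\Big)$$
gives $\tau_k=\tau_{k-1}+1$ for these $k$.

The interval $[\tau_{t+2q},\tau_{t+4q+1}]$ contains two consecutive multiples of $q+\frac12$. Their difference is a half-integer, so one of them is within $1/4$ of $\tau_k$ for some $k\in[t+2q,t+4q+1]$. Then $r_k\le1/4$ and $r_{k-i}\ge3/4$ for $1\le i<q$. Consequently, $a_k=1$ and $k$ is clean.

Each of the windows of $2\ell$ times entering $\underline\mu_k$ contains a clean time $j$. For that time, (10) gives
$$N(\hat z_k)=N(\zeta_k)\le\Lambda^{2T+3q}N(\zeta_j)=\Lambda^{2T+3q}N(\hat z_j).$$
Thus $c_k=1$ and $s_k=1$, a contradiction.

It follows that $\zeta_k=0$ and $\Delta_k=0$ for $k\ge n_0+2T$. Take $k_1=n_0+2T+\ell$.

*5) Regularity.* Regard $\Delta_k$ as a function of the frames. It is continuous on the open set $\mathcal O=\{\underline\mu_k>0,\ \hat z_k\ne0\}$ and zero elsewhere. On approaching a point outside $\mathcal O$, either $\hat z_k\to0$ or $c_k\to0$. In both cases $\Delta_k\to0$ by (P2) and the continuity of $H$. This proves continuity.

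Under Lemma 3(a), the local Lipschitz constants of $a_k$ and $c_k$ on $\mathcal O$ are $O(1/\underline\mu_k)$ and $O(1/\|\hat z_k\|)$, respectively. Also $c_k\|\hat z_k\|=O(\underline\mu_k)$. The local Lipschitz constant of $s_k$ is therefore $O(1/\|\hat z_k\|)$, and that of $\Delta_k$ is uniformly bounded on $\mathcal O$. A continuous map with this property that vanishes off $\mathcal O$ is globally Lipschitz.

Finally, multiplying all frames by $b$ leaves $s_k$ unchanged and multiplies $\Delta_k$ by $b$. ∎

The converse uses the following consequence of the mod-$p$ theorem [13], [16]. If $U$ is an open ball and $\Psi^k(\bar U)\subset U$ for all large $k$, then
$$\deg(I-\Psi,U)=1.\tag{11}$$
Indeed, that theorem gives $\deg(I-\Psi^j,U)\equiv\deg(I-\Psi,U)\pmod j$ for prime $j$, provided that the fixed points of $\Psi^j$ in $U$ form a compact $\Psi$-invariant set. This proviso holds because every periodic orbit meeting $\bar U$ lies in $U$. The left side equals $1$ for all large $j$, which gives (11).

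**Lemma 4.**

*(a) If the test fails at $1$, no policy is $(R,\epsilon)$-stabilizing for any $R>\epsilon>0$.*

*(b) If the test fails at $\lambda\ge1$ and the policy is homogeneous, then $\Psi(w)=\lambda'w$ for some $w\ne0$ and $\lambda'>\lambda$.*

*Proof.* Suppose the test fails at $\lambda$, and let $\Psi_t$ be the closed loop under $t\Phi$, $t\in[0,1]$. If $\Psi_t(w)=\lambda w$, then $x=(\lambda I-A)^{-1}Bu$, so $y=P(\lambda)u=0$. The stored frames equal $\lambda^{-j}y$ and also vanish. Thus $u=t\Phi(0)$, and the only solution is $w=tw^*$, where
$$w^*=\big((\lambda I-A)^{-1}B\Phi(0),0\big).$$
Let $U$ be an open ball centered at the origin that contains $w^*$. Homotopy invariance gives
$$\deg(I-\Psi/\lambda,U)=\operatorname{sgn}\det(I-A/\lambda)=-1.\tag{12}$$

For (a), an $(R,\epsilon)$-stabilizing policy satisfies (11) on the ball of radius $R$. That ball then contains a fixed point, which must be $w^*$. This contradicts (12).

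For (b), $w^*=0$. The degree of $I-t\Psi$ on the unit ball is $1$ at $t=0$ and $-1$ at $t=1/\lambda$. Hence this map vanishes on the unit sphere for some $t\in(0,1/\lambda)$. ∎

**Theorem 1.** *For the linear plant (2) under Assumption 1, the following are equivalent.*

1. *The test (4) is passed at $\lambda=1$.*
2. *Some policy makes the origin locally asymptotically stable.*
3. *Some globally Lipschitz policy makes the origin globally exponentially stable.*
4. *Some policy with at most $2\cdot10^4n^2$ frames makes the origin globally asymptotically stable.*
5. *For every $R>\epsilon>0$, some CNN with $\tanh$ activations and at most $2\cdot10^4n^2$ frames is $(R,\epsilon)$-stabilizing.*

*Proof.* Asymptotic stability gives uniform convergence on a small closed ball. Each of statements 2–5 therefore provides an $(R,\epsilon)$-stabilizing policy for some $R>\epsilon$. Statement 1 follows from Lemma 4(a).

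Assume statement 1. By Proposition 1, $\bar x_k$ evolves freely in the stable subspace of $\bar A$ after time $k_1$. Up to any fixed time, the trajectory depends continuously on $w_0$ and vanishes when $w_0=0$. This proves global asymptotic stability, with uniform convergence on bounded sets.

Under Lemma 3(a), the dependence on $w_0$ is Lipschitz, which gives statements 2 and 3. Under Lemma 3(b), equation (9) gives $n_0\le283\cdot64\,n^2$, which proves statement 4. If $d=0$, the linear law (5) gives all three statements.

For statement 5, take the policy in statement 4. Choose $k_2\ge1$ so that $\|w_k\|\le\epsilon/2$ for $k\ge k_2$ and $\|w_0\|\le R$. Every policy sufficiently close to it on a large compact set satisfies $\|w_k\|\le\epsilon$ for $k_2\le k\le2k_2$. Restarting at multiples of $k_2$ extends this bound to all later times.

Networks with one hidden $\tanh$ layer are dense in the continuous functions on any compact set [17]. The same holds for the architecture of [1]. Its entrywise input activation is injective, and its convolutional filters can be chosen to pass the entries unchanged. ∎

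**Remark 1 (robustness).** For the policy in statement 3, choose $k_3$ with $\|\Psi^{k_3}(w)\|\le\|w\|/2$ and define
$$V(w)=\sum_{k=0}^{k_3-1}\|\Psi^k(w)\|.$$
This function is Lipschitz and comparable to $\|w\|$, and $V(\Psi(w))\le V(w)-\|w\|/2$. Hence there are $\eta,\gamma>0$ and $\rho<1$ such that
$$\|w_{j+1}-\Psi(w_j)\|\le\eta\|w_j\|+\delta\ \ (0\le j<k)\quad\Longrightarrow\quad\|w_k\|\le\gamma(\rho^k\|w_0\|+\delta).\tag{13}$$
This covers bounded disturbances, bounded sensor noise and sufficiently small model errors.

**Remark 2 (number of frames).** The bound in statements 4 and 5 is independent of the plant coefficients and of $T_s$. The window used for statement 3 does depend on the plant.

## V. Finite Networks

A *regular network* is a finite feedforward composition of locally Lipschitz, directionally differentiable maps. This includes affine layers, ReLU, $\tanh$, max pooling and softmax attention.

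### A. Exponential Stabilization

**Theorem 2.** *For the sampled plant (1) under Assumption 1, some regular network $\Phi$ with $\Phi(0)=0$, used as in (3), makes the origin locally exponentially stable if and only if Case I holds.*

*Proof.* By [4] and [5, Sec. 5.3], a stable linear stabilizing controller exists if the plant has an even number of real unstable poles between any two real unstable blocking zeros, including infinity. Since $P(\infty)=0$, Lemma 1 identifies this condition with Case I. A sufficiently long truncation of the controller's impulse response is still stabilizing, by the small-gain theorem. This finite filter also stabilizes (1) locally.

Conversely, suppose a regular network gives $\|w_k\|\le\gamma\rho^k\|w_0\|$ near the origin, with $\rho<1$. As $t\downarrow0$, the maps $\Phi(tX)/t$ converge locally uniformly to a homogeneous Lipschitz policy. The trajectories from $tw_0$, divided by $t$, converge on each finite horizon to those of (2) under that policy. The limiting loop satisfies the same bound for all $w_0$. By Lemma 4(b), the test is passed at every $\lambda\ge1$. ∎

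The Lipschitz policy of Theorem 1 escapes this obstruction because it oscillates in the logarithm of the signal amplitude.

**Remark 3 (online adaptation).** Smooth weight adaptation does not remove the obstruction in Case II. Let $\hat\theta_{k+1}=\hat\theta_k+\Gamma(\hat\theta_k,X_k)$, where the network and $\Gamma$ are $C^1$ and $\Gamma(\cdot,0)=0$. At an equilibrium with $w=0$ and $u=0$, the linearized controller has poles only at $0$ and $1$. The monic closed-loop characteristic polynomial is therefore negative at any $\lambda>1$ where the test fails. It has a larger real root, so the equilibrium is unstable.

### B. Network Size

A finite network can still meet the specification
$$\|w_k\|\le\gamma\rho^k\|w_0\|+\epsilon\qquad\text{for all }k\ge0,\ \|w_0\|\le R.\tag{14}$$
Below, a ReLU network is a feedforward network with an affine output, arbitrary real weights, and skip connections allowed.

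**Theorem 3.** *Let the linear plant (2) satisfy Assumption 1 and belong to Case II.*

*(a) There are $n_0,L,\gamma,C_1$ and $\rho<1$ such that, for all $R\ge16\epsilon>0$, specification (14) is met by an $L$-Lipschitz ReLU network with $n_0$ frames and at most $C_1\log\log(R/\epsilon)$ neurons.*

*(b) For any fixed $n_0,L,\gamma$ and $\rho<1$, there is $C_2$ such that, for all $R\ge16\epsilon>0$, every $L$-Lipschitz ReLU network with $n_0$ frames that meets (14) has at least $\log_2\log(R/\epsilon)-C_2$ neurons.*

*Proof.* (a) Take the Lipschitz policy $\Phi^*$. Choose a continuous $\chi\ge0$, supported in $[1/b,b]$, with $\sum_{j\in\mathbb Z}\chi(b^{-j}t)=1$ for $t>0$. With $F_0(X)=\chi(\|X\|_\infty)\Phi^*(X)$, Proposition 1 gives
$$\Phi^*(X)=\sum_{j\in\mathbb Z}b^jF_0(b^{-j}X).$$
Approximate $F_0$ uniformly within $\eta'$ by a continuous piecewise affine map $F$ with finitely many pieces, supported in $b^{-2}\le\|X\|_\infty\le b^2$. Define
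$$\Phi(X)=\sum_{j=j_0}^{j_1}b^jF(b^{-j}X).\tag{15}$$
At most five terms are nonzero near any point, so the Lipschitz constant of $\Phi$ is bounded independently of $j_0,j_1$. For $\|X\|_\infty\le b^{j_1}$,
$$\|\Phi(X)-\Phi^*(X)\|\le5b^2\eta'\|X\|_\infty+O(b^{j_0}).$$

Fix $\eta'$ small enough for (13). Choose $b^{j_0}$ of order $\epsilon$, small enough that $\gamma\delta\le\epsilon$. Choose $b^{j_1}$ of order $R$, large enough to cover all states with $\|w\|\le(\gamma+1)R$. Induction on $k$ in (13) keeps the trajectory in this range and proves (14).

The sum (15) has $O(\log(R/\epsilon))$ terms. Appendix C realizes it exactly, after a harmless increase of $j_1$, with $O(\log\log(R/\epsilon))$ neurons.

(b) Suppose the claim fails. Then there are admissible networks $\Phi_i$ with $S_i$ neurons and $2^{-S_i}\log(R_i/\epsilon_i)\to\infty$. Project their outputs orthogonally onto $(\ker B)^\perp$, which does not change the closed loops. Taking $w_0=0$ in (14) then gives $\|\Phi_i(0)\|=O(\epsilon_i)$.

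Fix a dense sequence of unit vectors in the input space. Choose integers $Q_i\to\infty$ slowly enough that $\log(R_i/\epsilon_i)/(Q_i2^{S_i})\to\infty$. Along a ray, each neuron at most doubles the number of affine pieces. On the first $Q_i$ rays together, $\Phi_i$ therefore has fewer than $Q_i2^{S_i}$ breakpoints.

Consequently, $[\epsilon_i,R_i]$ contains an interval of radii $(\sigma_i/t_i,\sigma_it_i)$, with $t_i\to\infty$, on which $\Phi_i$ is affine along each of these rays.

The maps $\Phi_i(\sigma_iX)/\sigma_i$ are $L$-Lipschitz, and their values at zero tend to zero. A subsequence converges locally uniformly. The limit vanishes at zero and is affine along a dense set of rays, so it is homogeneous. Since $\epsilon_i/\sigma_i\to0$ and $R_i/\sigma_i\to\infty$, its closed loop satisfies $\|w_k\|\le\gamma\rho^k\|w_0\|$ for all $w_0$. This contradicts Lemma 4(b). ∎

## VI. Nonlinear Plants and an Example

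### A. Nonlinear Plants

**Corollary 1.** *Consider the sampled plant (1) under Assumption 1.*

*(a) Some locally Lipschitz policy with $\Phi(0)=0$ makes the origin locally exponentially stable if and only if the test is passed at $1$.*

*(b) Suppose the test is passed at $1$ and (1) is forward complete. Suppose also that continuous laws $u_k=\kappa_k(y_0,\dots,y_k)$ drive $x_k$ to zero uniformly over a compact set $\mathcal X$ of initial states. Then there are a locally exponentially stabilizing policy and a padding frame $y^\sharp$ such that $w_k\to0$ whenever $x_0\in\mathcal X$ and all initially stored frames equal $y^\sharp$.*

*Proof.* (a) Under the Lipschitz policy $\Phi^*$, the nonlinear and linear closed-loop maps differ by $o(\|w\|)$. Sufficiency follows from (13).

Suppose the test fails at $1$. A small fixed point under $t\Phi$, $t\in[0,1]$, satisfies $x=(I-A)^{-1}Bu+o(\|x\|+\|u\|)$. Thus $\|x\|=O(\|u\|)$ and $\|y\|=o(\|u\|)$. The Lipschitz property gives $\|u\|=O(\|y\|)$, so the fixed point is zero. The homotopy in Lemma 4 then gives degree $-1$ on a small ball. By (11), the origin is not asymptotically stable.

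(b) Apply $\kappa_k$ for $k<k_4$ and $\Phi^*$ afterward. Choose $k_4\ge n_0$ so large that the switch occurs in a ball on which the local exponential estimate holds. All resulting frames lie in a closed ball around zero. Choose $y^\sharp$ outside it.

Use $k_4+1$ frames. For each $j=0,\dots,k_4$, consider the windows whose oldest $j$ frames equal $y^\sharp$ and whose other frames lie in that ball. These are disjoint compact sets. Define the policy by $\kappa_{k_4-j}$ on the $j$th set for $j\ge1$, and by $\Phi^*$ for $j=0$. The Tietze theorem extends it continuously. It reproduces the switched law and agrees with $\Phi^*$ near the origin. ∎

### B. Inverted Pendulum

All three cases occur for one mechanism. A linearized pendulum on a cart with viscous friction and unit parameters satisfies
$$2\ddot x_c+\ddot\vartheta+\dot x_c=u,\qquad\ddot x_c+\ddot\vartheta=\vartheta.$$
Its transfer functions are
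$$\frac{x_c}{u}=\frac{s^2-1}{sD(s)},\qquad\frac{\vartheta}{u}=\frac{-s}{D(s)},\qquad D(s)=s^3+s^2-2s-1.$$
The polynomial $D$ has exactly one positive root, which exceeds $1$ because $D(1)<0$. Let $T_s$ be small. By [18], each zero $s$ gives a sampled zero near $e^{T_ss}$, and each channel gains one zero near $-1$.

- *The camera sees both the cart and the pendulum.* The channels have no common zero in $[1,\infty)$. This is Case I, and a linear filter suffices.
- *The camera sees only the cart.* The pole at $\lambda=1$ makes the test pass there. Exactly one real pole lies to the right of the zero near $e^{T_s}$. This is Case II, and Theorem 3 gives the network size.
- *The camera sees only the angle.* Take the state $(\dot x_c,\vartheta,\dot\vartheta)$, which is controllable and observable. The static gain is zero, and there is one real unstable pole. This is Case III, so no number of frames and no network size suffices.

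## VII. Conclusion and Future Work

This letter characterized stabilization from stacked frames alone for known, sampled, stabilizable and detectable linear plants. The contributions are: 1) a necessary and sufficient test at zero frequency, with an explicit Lipschitz controller that overcomes the remaining PIP restrictions; 2) a quadratic bound on the number of frames for asymptotic and practical stabilization; and 3) an exact condition for exponential stabilization by regular networks, together with matching-order ReLU size bounds under a fixed window, Lipschitz constant and decay bound.

The constants were not optimized, and the constructed controller can have large transients. Open problems include finding such policies by training and characterizing global stabilization of nonlinear plants from arbitrary stored frames.

## APPENDIX

### A. Proof of Lemma 2

Let $|\lambda|\ge1$ be an eigenvalue of $\bar A$. A right eigenvector has the form $(v,v/\lambda)$, and $Cv=0$ would imply $Av=\lambda v$. Similarly, a left eigenvector annihilating $\bar B$ would give a left eigenvector of $A$ annihilating $B$. Assumption 1 excludes both, so the augmented system is stabilizable and detectable for all gains.

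A block determinant calculation gives
$$\det(I\mp\bar A)=\det\big(I\mp(A+B(K_0\pm K_1)C)\big).$$
The test is passed at $1$ by hypothesis and at $-1$ by Lemma 1. The matrices $K_0\pm K_1$ can thus be chosen to make both determinants positive.

For a controllable and observable system, almost every static output gain gives distinct closed-loop eigenvalues [19]. Apply this to the minimal part of the augmented system with output $(y_k,y_{k-1})$. The other modes are stable and fixed. After an arbitrarily small change of the gains, all eigenvalues of modulus at least $1$ are simple.

Any remaining eigenvalue $\lambda$ on the unit circle is nonreal. With a suitably normalized left eigenvector $a$, its first-order variation is
$$a^*\bar B(\delta K_0+\delta K_1/\lambda)Cv.$$
Here $a^*\bar B\ne0$ and $Cv\ne0$, and the middle factor ranges over all complex matrices. Small perturbations therefore move these eigenvalues off the circle, one conjugate pair at a time, while preserving the earlier properties.

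The two positive determinants show that $(1,\infty)$ and $(-\infty,-1)$ each contain an even number of eigenvalues. Pairing real eigenvalues of the same sign, and pairing complex conjugates, gives the blocks. ∎

### B. Proof of Lemma 3

*Construction (a).* For a diagonal block, let $0<\gamma_1\le\gamma_2$ be the logarithms of the absolute values of its entries. Choose an integer $c\ge2$ with $c\ge3\gamma_2/\gamma_1+1$ for every such block. Set
$$\omega_l=\frac1{5qc(10c)^{l-1}},\qquad T=\frac{10}{\omega_d}.$$

On block $l$, use polar coordinates $z^l=re^{\mathrm i\theta}$ and the phase
$$\varphi_l(z^l)=2\psi(\theta)+\nu\log r\pmod{2\pi}.$$
Here $\nu$ is rational, and $\psi$ is a smooth increasing diffeomorphism with $\psi(\theta+\pi)=\psi(\theta)+\pi$. Both depend on $l$. They are chosen as follows so that $A_l$ always advances the phase by an amount in $[\omega_l,c\omega_l]$.

- If $A_l$ is $\lambda$ times a rotation by $\alpha$, take $\psi(\theta)=\theta$ and $2\alpha+\nu\log\lambda\in[\omega_l,2\omega_l]$.
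- If $A_l$ is diagonal, its sign is irrelevant because $\varphi_l$ is even. For positive entries, it acts on angles by an increasing diffeomorphism $\sigma$ that fixes the multiples of $\pi/2$ and commutes with translation by $\pi$. Take $\psi=Q^{-1}\sum_{j<Q}\sigma^j$, with an integer $Q\ge\pi/\omega_l$. Telescoping gives $2|\psi\circ\sigma-\psi|\le\pi/Q\le\omega_l$. Now take $\nu\gamma_1\in[2\omega_l,3\omega_l]$.

Define
$$N(z)=\sum_l\|z^l\|,\qquad G(z)=\sum_l\|z^l\|\cos\varphi_l(z^l),$$
and, on each block,
$$H(s,re^{\mathrm i\theta})=(1-s)r\exp\Big(\mathrm i\,\psi^{-1}\big(\psi(\theta)-\tfrac\nu2\log(1-s)\big)\Big).$$
Set $H(1,\cdot)=0$, and let zero blocks contribute zero. For $s<1$, the map $H$ preserves every phase.

Properties (P1) and (P2) are immediate. The derivative $\psi'$ is bounded above and away from zero. Hence the derivatives of $G$ and $H$ in $z$ are bounded. The derivative of $H$ in $s$ is $O(\|z\|)$, because the factor $1-s$ cancels the derivative of the logarithm. This gives the Lipschitz bounds. The numbers $\nu$ are rational, so there is $b>1$ with $\nu\log b\in2\pi\mathbb Z$ for every block.

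For (P3), a zero block stays zero and may be ignored. The phase of any other block advances by an amount in $[\omega_l,c\omega_l]$ at each step, whatever the $s_k$ are. Over $10/\omega_l$ consecutive times it advances by more than $8\pi/3$. It therefore crosses a whole arc of length $2\pi/3$ on which $\cos\varphi_l\ge1/2$, and it spends at least $1/(c\omega_l)$ consecutive times there.

Since $1/(c\omega_l)=10/\omega_{l-1}$ for $l\ge2$, these time intervals can be nested for $l=d,\dots,1$. This leaves $1/(c\omega_1)=5q$ consecutive times with $G\ge N/2$. The argument for $G\le-N/2$ is the same.

*Construction (b).* Two linear maps of the same dimension, with all eigenvalues outside the unit circle and with determinants of the same sign, are topologically conjugate [20]. Since $\det A_u>0$, there is a homeomorphism $\xi:\mathbb R^{2d}\to\mathbb C^d$ with
$$\xi_l(A_uz)=2e^{\mathrm i(2l-1)\omega}\xi_l(z),\qquad\omega=\frac1{20qd}.$$
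Let $N=\|\xi\|$ and $H(s,z)=\xi^{-1}((1-s)\xi(z))$. Let $G$ be $\mathrm{Re}\sum_l\xi_l$, clipped to $[-N,N]$. Then (P1) and (P2) hold with $\Lambda=2$.

Along a sequence as in (P3), the unclipped ratio $G/N$ equals $W(\omega k)$, where
$$W(t)=\mathrm{Re}\sum_le_l\,e^{\mathrm i(2l-1)t},\qquad\sum_l|e_l|^2=1.$$
The mean square of $W$ is $1/2$, and $W(t+\pi)=-W(t)$. Its maximum $W_*$ is thus at least $1/\sqrt2$, and its minimum is $-W_*$. Bernstein's inequality gives $|W'|\le2dW_*$.

Hence $W\ge\frac34W_*>\frac12$ on an interval of length $1/(4d)=5q\omega$ in every period, and $W<-\frac12$ on its translate by $\pi$. For $T=140qd$, one has $(T-1)\omega>2\pi+1/4$. This proves (P3). ∎

### C. Realization of the Sum (15)

The map $F$ is continuous and piecewise affine with finitely many pieces, so it is a ReLU network of fixed size [21]. Increase $j_1$ until the number of terms is eight times a power of two, and group the terms by $j$ modulo $8$. After linear rescaling, each group has the form
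$$J_K(X)=\sum_{j=0}^{K-1}b^{8j}F(b^{-8j}X),$$
with $K$ a power of two. The map $J_K$ vanishes unless $b^{-2}<\|X\|_\infty<b^{8K-6}$. Moreover,
$$J_{2K}(X)=J_K(X)+b^{8K}J_K(b^{-8K}X).$$
The two terms have disjoint supports, which allows them to share one copy of $J_K$.

For $a\ge0$, entrywise clipping to $[-a,a]$ is
$$[v]_a=\mathrm{ReLU}(v+a)-\mathrm{ReLU}(v-a)-a.$$
Let $t=b^{-8K}\|X\|_\infty$ and $\bar J=\sup\|J_K\|_\infty$. Define four functions of $t$, interpolating linearly between the stated ranges:

- $\alpha_1=b^{8K}$ for $t\le b^{-5}$, and $\alpha_1=0$ for $t\ge b^{-4}$;
- $\alpha_2=0$ for $t\le b^{-4}$, and $\alpha_2=b^{8K}t$ for $t\ge b^{-3}$;
- $\alpha_3=\bar J$ for $t\le b^{-6}$, and $\alpha_3=0$ for $t\ge b^{-5}$;
- $\alpha_4=0$ for $t\le b^{-3}$, and $\alpha_4=\bar J$ for $t\ge b^{-2}$.

Then
$$J_{2K}(X)=[v]_{\alpha_3}+b^{8K}[v]_{\alpha_4},\qquad v=J_K\big([X]_{\alpha_1}+b^{-8K}[X]_{\alpha_2}\big).$$
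For $t\le b^{-6}$ and $t\ge b^{-2}$, this formula selects the correct term. On $[b^{-6},b^{-5}]$ and $[b^{-3},b^{-2}]$, one has $v=0$. On $[b^{-5},b^{-3}]$, one has $\alpha_3=\alpha_4=0$. The identity therefore holds everywhere.

Each doubling of $K$ adds a number of neurons that depends only on $n_0$, $p$ and $m$. Thus $J_K$ needs $O(1+\log K)$ neurons. ∎
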